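# Explaining Snapshots Near a Clique: A Dichotomy and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed set explains a snapshot of a threshold diffusion if, at some time, the active nodes are exactly those of the snapshot. Askalidis, Berry and Subramanian asked how hard it is to find a smallest such set on a clique under monotone simultaneous dynamics. We give a linear-time algorithm and then determine how far this tractability extends when thresholds are unrestricted. Deleting a matching from the clique already makes the optimum NP-hard to approximate within $n^{1-\epsilon}$. More generally, take any hereditary graph class that has bounded independence number or is closed under adding a universal node. The problem is polynomial on the class if its neighborhood diversity is bounded, and NP-hard to approximate within $n^{1-\epsilon}$ otherwise. Under the Exponential Time Hypothesis, $O(\log n)$ is exactly the number of arbitrary edges that can be deleted from a clique while keeping polynomial time. Finally, the problem is XNLP-complete when parameterized by neighborhood diversity.

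## 1 Introduction

In the deterministic Linear Threshold Model, an agent adopts a technology once enough of her neighbors have done so. Askalidis, Berry and Subramanian [1] introduced an inverse problem for this model. We observe the set $S$ of adopters at an unknown moment, and we ask whether at most $k$ initial adopters could have produced it. When $S$ is the whole network and adoption is permanent, this is the Target Set problem. For other $S$, the seeds must also avoid activating anyone outside $S$ too early.

We study the variation in which all agents respond at once and nobody deactivates, called Monotone Simultaneous Snapshot. Its hardness results in [1] all come from Target Set. That source of hardness disappears on cliques, where Target Set is easy. The authors of [1] show by example that the greedy choice of seeds can overshoot a snapshot on a clique, and they leave the complexity of this case open.

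In this work we show that cliques can be solved in linear time, and our main results limit how far this can be improved. We consider hereditary classes that share one of two features with the cliques: their independent sets have bounded size, or they are closed under adding a node adjacent to everyone. For these classes we prove a dichotomy. If the graphs have boundedly many types of nodes, the problem is polynomial. In every other case it is NP-hard to approximate within $n^{1-\epsilon}$. The hard cases include threshold graphs and cliques minus a matching, although on the latter Target Set can be solved to within one seed.

We also prove matching bounds, under the Exponential Time Hypothesis (ETH), in terms of the number of missing edges and the number of types. All our lower bounds use large thresholds. They rest on one construction, in which a single inactive node of a clique forces the exact number of active nodes at every earlier time.

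One line of related work concerns the approximability of seed selection, following Kempe et al. [10]. Chen [5] ruled out a ratio of $2^{\log^{1-\epsilon}n}$ for Target Set unless NP has quasi-polynomial algorithms, even with thresholds at most 2. This is the bound transferred to snapshots in [1]. Charikar et al. [3] obtained $n^{1/2-\epsilon}$ under a conjecture on planted dense subgraphs.

A second line concerns dense networks. The counting recursion for a clique goes back to Granovetter [8], and Nichterlein et al. [13] studied tractable cases of Target Set, including cliques. Cicalese et al. [6] gave polynomial algorithms for target sets when both the clique-width and the number of rounds are bounded. Closest to our work, Dvořák, Knop and Toufar [7] proved Target Set W[1]-hard when parameterized by neighborhood diversity, and this carries over to snapshots. For snapshots we strengthen it to XNLP-completeness, which implies W[$t$]-hardness for every $t$ [2]. In that proof we borrow their idea of storing a value as the number of seeds in a type. Our dichotomy also uses a Ramsey-type theorem of Lozin [12].

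## 2 Model

The input is an undirected graph $G$ on $n$ nodes, non-negative integer thresholds $t_v$, a snapshot $S\subseteq V(G)$ and a budget $k$. A seed set $X_0$ generates the *run*
$$X_{i+1}=X_i\cup\{v: |N(v)\cap X_i|\ge t_v\}.$$
It *explains* $S$ if $X_\tau=S$ for some $\tau\ge0$. We write $\mathrm{opt}$ for the least size of a set that explains $S$. The problem Monotone Simultaneous Snapshot, or MSS, asks whether $\mathrm{opt}\le k$. It is in NP because every run stabilizes within $n$ steps.

**Example 1.** Take a clique with thresholds $1,2,2,2,3$, and let $S$ consist of the first four nodes. One seed of threshold 2 explains $S$, through active sets of sizes $1,2,4$. No set of three seeds does, since the last node would be active after one step.

Nodes $u,v$ have the same *type* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. The number of types is the *neighborhood diversity* $d$ [11]. Each type is a clique or an independent set, and two types are either completely joined or not joined at all. A node is *universal* if it is adjacent to all other nodes. A class of graphs is *hereditary* if it is closed under induced subgraphs.

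The class XNLP consists of the parameterized problems solvable nondeterministically in time $f(d)n^{O(1)}$ and, simultaneously, space $f(d)\log n$. Here $d$ is the parameter and $f$ is computable [2].

## 3 Structural Results

We first show that a graph with few types can be handled by counting. We then describe what a graph with many types must contain, and finally build the construction behind our lower bounds.

### 3.1 Counting the Active Nodes

Let $V_1,\dots,V_d$ be the types. The *profile* of a set $X$ is the vector $\pi(X)=(|X\cap V_j|)_{j\le d}$. We compare vectors coordinatewise. Write $l\sim j$ if $V_l$ and $V_j$ are distinct and joined, or if $l=j$ and $V_j$ is a clique. For a profile $a$, put
$$\Gamma(a)=\bigcup_j\Big\{v\in V_j: t_v\le\sum_{l\sim j}a_l\Big\},\qquad F(a)=\pi(\Gamma(a)).$$
Call $a$ *safe* if $\Gamma(a)\subseteq S$. A node $v\notin X$ has at least $t_v$ neighbors in $X$ exactly when $v\in\Gamma(\pi(X))$. Since $\Gamma$ is monotone, every run satisfies
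$$X_{i+1}=X_0\cup\Gamma(\pi(X_i)).\tag{1}$$

**Lemma 1.** *Let $a^0\le\dots\le a^\tau=\pi(S)$ be profiles. Put $r^0=a^0$ and $r^i=a^i-F(a^{i-1})$ for $i\ge1$. There is a run with these profiles and with $X_\tau=S$ if and only if $a^0,\dots,a^{\tau-1}$ are safe and $r^0\ge r^1\ge\dots\ge r^\tau$.*

*Proof.* Put $\Gamma_0=\emptyset$ and $\Gamma_i=\Gamma(a^{i-1})$. These sets are nested, and $\pi(\Gamma_i)=a^i-r^i$.

($\Rightarrow$) By (1), $\Gamma_i\subseteq X_i\subseteq S$ and $r^i=\pi(X_0\setminus\Gamma_i)$. Both conditions follow.

($\Leftarrow$) For $1\le i\le\tau$ we have
$$\pi(\Gamma_i\setminus\Gamma_{i-1})=(a^i-a^{i-1})+(r^{i-1}-r^i)\ge r^{i-1}-r^i\ge0.$$
So we can choose a subset of $\Gamma_i\setminus\Gamma_{i-1}$ with profile $r^{i-1}-r^i$. Let $X_0$ be the union of these subsets with $S\setminus\Gamma_\tau$, which has profile $r^\tau$ by safety. Then $\pi(X_0\setminus\Gamma_i)=r^i$ for all $i$. Induction using (1) gives $X_i=X_0\cup\Gamma_i$ and $\pi(X_i)=a^i$. In particular $X_\tau=S$. ∎

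**Lemma 2.** *MSS can be solved in time $n^{3d+O(1)}$. If $G$ is a clique minus $\mu$ edges, it can be solved in time $2^{6\mu}n^{O(1)}$. Parameterized by $d$, it belongs to XNLP.*

*Proof.* Define the *state graph* on pairs $(a,r)$ of profiles. It has an arc from $(a,r)$ to $(a',a'-F(a))$ whenever $a$ is safe, $a'\ge a$, $a'\ne a$ and $0\le a'-F(a)\le r$. A run that reaches $S$ grows strictly until it does so. By Lemma 1, some set with profile $a$ explains $S$ if and only if $(a,a)$ has a path to a pair with first entry $\pi(S)$.

There are $P=\prod_j(|V_j|+1)$ profiles, so reachability can be computed in time $P^3n^{O(1)}$. We always have $P\le(n+1)^d$. If $\mu$ edges are missing, all but at most $2\mu$ nodes are universal, so $P\le2^{2\mu}(n+1)$.

Finally, a path has at most $n$ arcs. We can guess it one state at a time, storing the state and checking each arc in space $O(d\log n)$. ∎

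### 3.2 Graphs with Many Types

Consider graphs on $A\cup B$, where $A=\{u_1,\dots,u_m\}$ and $B=\{w_1,\dots,w_m\}$. Choose each of $A$ and $B$ to be a clique or an independent set. Choose also a *pattern*: $u_iw_j$ is an edge exactly when $i=j$, exactly when $i\ne j$, or exactly when $i\le j$. Each of these nine choices defines a *basic family*, which consists of the resulting graphs for all $m$ and their induced subgraphs.

The next lemma is due to Lozin [12]. We include a short proof for completeness.

**Lemma 3.** *Every hereditary class of unbounded neighborhood diversity contains a basic family.*

*Proof.* In a graph of the class, start with a large set $R_1$ of nodes of distinct types. Given $R_i$, take two of its nodes and a third node $w_i$ adjacent to exactly one of them. Split $R_i\setminus\{w_i\}$ according to adjacency to $w_i$. Let $R_{i+1}$ be a largest part, and pick $u_i$ from the other part.

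This gives arbitrarily long sequences. The $u_i$ are distinct, the $w_i$ are distinct, and $u_i\ne w_i$. For $j>i$, the node $w_i$ is adjacent to exactly one of $u_i$ and $u_j$.

Color each pair $i<j$ by the equalities and adjacencies among $u_i,w_i,u_j,w_j$. By Ramsey's theorem we can pass to a long monochromatic subsequence. There no $u_i$ equals a $w_j$, since otherwise two of the $w$'s would coincide. The $u$'s form a clique or an independent set, and so do the $w$'s.

Adjacency of $u_i$ and $w_j$ now depends only on whether $i<j$, $i=j$ or $i>j$, and it differs in the last two cases. The rule is therefore $i=j$, $i\ne j$, $i\le j$ or $i>j$. The fourth becomes the third after reversing the order and shifting one set of indices by one. One of the nine choices occurs for arbitrarily large $m$, and heredity finishes the proof. ∎

### 3.3 The Clock Lemma

Our reductions pass through an intermediate problem. A *timetable* consists of:

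- a graph $H$ on $h\ge1$ nodes, partitioned into one or two *groups*;
- a number of rounds $T$;
- for each node $v$, a *due round* $\rho(v)\in\{2,\dots,T-1\}$ and an integer *cutoff* $c(v)\in[-h,h]$;
- for each group $U$, non-negative integer *quotas* $q_U(1),\dots,q_U(T)$ with sum at most $|U|$.

The *reading* of a node $v$ of group $U$ on a set $Y\subseteq V(H)\setminus\{v\}$ is
$$R(v,Y)=|N_H(v)\cap Y|-|U\cap Y|.$$
With one group, this is minus the number of non-neighbors of $v$ in $Y$.

A set $Z\subseteq V(H)$ of seeds generates sets $Z=Y_0\subseteq Y_1\subseteq\cdots$, where $Y_i$ consists of $Z$ and the nodes that have joined by round $i$. A node $v\notin Z$ joins *on time*, in round $\rho(v)$, if $R(v,Y_{\rho(v)-1})\ge c(v)$. Otherwise it joins *late*, in round $\rho(v)+1$. Thus $Y_T=V(H)$. We call $Z$ a *solution* if at least $q_U(i)$ nodes of $U$ join in round $i$, for all $U$ and $i$.

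**Lemma 4 (Clock Lemma).** *Take a timetable and an integer $M\ge3h$. Form $G$ from $H$ by adding, for each group $U$, a clique of $2M(T+1)+1$ nodes joined to all of $U$ and to nothing else. There are explicit thresholds and a snapshot on $G$ such that:*

*(a) if the timetable has a solution, then $\mathrm{opt}\le h$;*

*(b) if it has none, then $\mathrm{opt}\ge M-h$.*

*Proof.* We describe the construction for a group $U$ with added clique $K$, and omit the subscript $U$. For $0\le i\le T$, put
$$b_i=2Mi+|U|-\sum_{j>i}q(j).$$
Then $2Mi\le b_i\le2Mi+h$ and $b_i-b_{i-1}=2M+q(i)$.

Split $K$ into one *alarm* node and blocks $E_i,L_i$ of size $M$, for $1\le i\le T+1$. Write $D_i=E_i\cup L_i$. The thresholds are as follows.

| Nodes | Threshold |
|---|---|
| $L_i$ | $b_{i-1}$ |
| $E_1$ | $b_0$ |
| $E_i$, $i\ge2$ | $b_{i-2}+1$ |
| alarm | $b_T+1$ |
| $v\in U$ | $b_{\rho(v)-1}+c(v)$ |

The snapshot $S$ consists of all nodes except the alarms.

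Given a run, let $z_i=|X_i\cap(K\cup U)|$. Let $(Y_i)$ be generated in the timetable by $Z=X_0\cap V(H)$, and let $\nu_i$ be the number of nodes of $U$ that join it in round $i$. At time $j$, an inactive node of $K$ has $z_j$ active neighbors, and an inactive $v\in U$ has $z_j+R(v,X_j\cap V(H))$.

*Simulation.* Let $1\le i\le T+1$, and suppose that $z_j=b_j$ for all $j<i$ in every group. We claim that for all $j\le i$,
$$X_j\cap K=(X_0\cap K)\cup D_1\cup\dots\cup D_j,\qquad X_j\cap V(H)=Y_j.\tag{2}$$
The first equality holds because the nodes of $K$ with threshold at most $b_{j-1}$ are exactly those of $D_1\cup\dots\cup D_j$.

For the second, note that a reading and a cutoff differ by at most $2h<2M$. So the threshold of an inactive $v\in U$ is not met before time $\rho(v)-1$, and it is met at time $\rho(v)$. At time $\rho(v)-1$ it is met exactly when the reading is at least $c(v)$. Induction on $j$ gives (2).

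If $i\le T$, then (2) gives $z_i-z_{i-1}=2M-|X_0\cap D_i|+\nu_i$. Hence
$$z_i-b_i=\nu_i-q(i)-|X_0\cap D_i|.\tag{3}$$

*Part (a).* Seed a solution $Z$. In each group, also seed $\nu_i-q(i)$ nodes of $D_i$ for each $i\le T$. Then $z_0=|U|-\sum_iq(i)=b_0$, so there are at most $h$ seeds in total. By (3) and induction, $z_i=b_i$ for all $i\le T$. Now (2) gives $X_{T+1}=S$.

*Part (b).* Suppose that $|X_0|<M-h$ and $X_\tau=S$. We show that $Z$ is a solution. Fix a group, and let $f(z)$ count the nodes of $K$ with threshold at most $z$. For $j\ge1$,
$$f(z_{j-1})\le z_j\le f(z_{j-1})+|X_0|+h<f(z_{j-1})+M.\tag{4}$$
Some node of $L_{T+1}$ is not a seed. It is active at time $\tau$ while the alarm is not, so $\tau\ge1$ and $z_{\tau-1}=b_T$.

We now work backwards. Suppose that $z_j=b_i$ with $1\le i\le T$. Then $j\ge1$, because $z_0<M$.

- If $z_{j-1}<b_{i-1}$, the threshold of $L_i$ is not met. Then $f(z_{j-1})\le2Mi-M$, and (4) gives $z_j<2Mi\le b_i$.
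- If $z_{j-1}>b_{i-1}$, the threshold of $E_{i+1}$ is met. Then (4) gives $z_j\ge2Mi+M>b_i$.

Hence $z_{j-1}=b_{i-1}$. It follows that for some $j_0\ge0$ we have $z_{j_0+i}=b_i$ for $0\le i\le T$. In particular $z_0\le b_0$.

Suppose that $z_0<b_0$. While the count remains $z_0$, no node of $K$ can activate. Nor can a node of $U$, since it has at most $2h$ active neighbors and threshold at least $2M-h$. The count would then never change, which is impossible. So $z_0=b_0$ and $z_1\ge2M>b_0$, which forces $j_0=0$.

Thus $z_i=b_i$ for all $i\le T$ in every group, and (3) gives $\nu_i\ge q(i)$. ∎

The idea is that a deviation of one node from the count $b_i$ becomes a deviation of about $M$ nodes one step later, and a small seed set cannot repair it. With the counts fixed, a single edge or non-edge can decide the round in which a node activates.

## 4 Hardness

We reduce from 1-in-3 SAT, which asks for an assignment making exactly one of the three literals of each clause true [14]. A 3-SAT clause $x\vee y\vee z$ can be replaced by the 1-in-3 clauses $(\bar x,a,b)$, $(b,y,c)$, $(c,e,\bar z)$, with new variables $a,b,c,e$. So the problem is NP-hard. By the Sparsification Lemma [9], ETH also implies that for some $\delta_0>0$, instances with $m$ clauses cannot be solved in time $O(2^{\delta_0m})$.

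**Theorem 1.** *Let $\mathcal C$ be a hereditary class that has bounded independence number or is closed under adding a universal node. If $\mathcal C$ has bounded neighborhood diversity, then MSS is polynomial on $\mathcal C$. Otherwise MSS is NP-hard on $\mathcal C$, and for every fixed $\epsilon>0$ it is NP-hard to approximate $\mathrm{opt}$ on $\mathcal C$ within $n^{1-\epsilon}$.*

We derive the theorem from Lemmas 5 and 6, which together give hard timetables on all nine basic families.

Both lemmas use the following conventions. A *switch* is a node with cutoff $-h$, so it joins on time unless it is a seed. The other nodes are *sensors*. A *stage* consists of two consecutive rounds and the nodes due in them. Its sensors are due in its first round, so every unseeded node joins during its own stage. Stages follow one another from round 2, and $T$ is the round after the last stage. Unspecified quotas are zero.

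**Lemma 5.** *Given a 1-in-3 SAT formula with $m$ clauses, one can build in polynomial time a timetable with $h,T=O(m)$ that has a solution if and only if the formula does. This can be done in either of two forms:*

*(i) there is one group, and $H$ belongs to any prescribed basic family with pattern $=$ or $\ne$;*

*(ii) there are two groups, each is a clique, and the edges between them form a matching.*

*Proof.* Replace each clause by two *demands*: at least one of its literals is true, and at least two of their negations are true. An assignment meets all demands exactly when it solves the formula, and it then meets each with equality. The demands contain $6m$ occurrences of literals.

*The graph.* For each occurrence $o$, create three *pairs* $e_o,e_o^+,e_o^-$, each consisting of a sensor and a switch. Add one unpaired sensor, the *guard*. Let $A$ be the set of sensors and $B$ the set of switches.

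In form (i), the two nodes of a pair are $u_i,w_i$ for a common index $i$, and the guard has an index of its own. In form (ii), the two nodes of a pair will lie in different groups, and the pairs are the edges of the matching.

In either form, there are a fixed sign $\sigma$ and a fixed set $W$ such that a sensor $u$ with switch $w$ reads
$$R(u,Y)=\sigma\,[w\in Y]-|Y\cap W|,\tag{5}$$
while the guard reads $-|Y\cap W|$. Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. The values are as follows.

| Case | $\sigma$ | $W$ |
|---|---|---|
| pattern $=$, $A$ a clique | $+1$ | $B$ |
| pattern $=$, $A$ independent | $+1$ | $A\cup B$ |
| pattern $\ne$, $A$ a clique | $-1$ | $\emptyset$ |
| pattern $\ne$, $A$ independent | $-1$ | $A$ |
| form (ii) | $+1$ | $\emptyset$ |

*The stages.* Name the two rounds of each stage its *0-round* and its *1-round*. The 0-round comes first if $\sigma=+1$, and second if $\sigma=-1$. Order the occurrences of each variable cyclically, and let $o'$ be the successor of $o$. The stages come in the following order.

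1. *The guard stage* contains only the guard. Its second round has quota 1 if $B\subseteq W$. Otherwise its first round has quota 1.
2. *A link stage* for each $o$ contains the sensors of $e_o^+$ and $e_{o'}^-$. Both rounds have quota 1.
3. *An occurrence stage* for each $o$ contains the sensor of $e_o$ and the switches of $e_o^+$ and $e_o^-$. If the literal at $o$ is positive, the switch of $e_o^+$ is due in the 0-round and that of $e_o^-$ in the 1-round. If it is negative, these are exchanged. Both rounds have quota 1.
4. *A demand stage* for each demand contains the switches of $e_o$ for its three occurrences, all due in the first round. The quota of that round is the number of true literals demanded.

In form (ii), the nodes of the occurrence stages form one group and the remaining nodes form the other. Each quota applies to the group of its stage. Every pair is then split between the groups, as promised.

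*The cutoffs.* For a stage $\gamma$, let $\kappa_\gamma$ be its number of nodes minus its total quota, and put $\kappa=\sum_\gamma\kappa_\gamma$. A solution has at most $\kappa_\gamma$ seeds in $\gamma$. Define
$$\beta_\gamma=|\{v\in W: v\text{ lies in a stage before }\gamma\}|+[B\subseteq W]\sum_{\gamma'\ge\gamma}\kappa_{\gamma'}.$$
A paired sensor in $\gamma$ has cutoff $1-\beta_\gamma$ if $\sigma=+1$, and $-\beta_\gamma$ if $\sigma=-1$. The guard has cutoff $1-\kappa$ if $B\subseteq W$, and 0 otherwise.

We now define *regular* seed sets. If $B\subseteq W$, call $Z$ regular when $Z\subseteq W$ and every stage $\gamma$ has exactly $\kappa_\gamma$ seeds. Otherwise, call $Z$ regular when $Z\cap W=\emptyset$.

Every solution is regular. In the first case the guard must be late, which means $|Z\cap W|\ge\kappa$, and the upper bounds $\kappa_\gamma$ then force regularity. In the second case the guard must be on time, which means $Z\cap W=\emptyset$.

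For a pair $e$, put $y(e)=0$ if its switch is a seed and $y(e)=1$ otherwise. When $Z$ is regular, $|Y\cap W|=\beta_\gamma$ at the start of each stage $\gamma$. Moreover, each switch lies in a later stage than its sensor, so it affects the sensor's reading only if it is a seed. By (5),
$$\text{for regular }Z,\text{ the sensor of }e,\text{ if unseeded, joins in the }y(e)\text{-round of its stage.}\tag{6}$$

($\Rightarrow$) Take an assignment that solves the formula. For an occurrence $o$ of a variable $x$, seed switches so that $y(e_o^+)=x$, $y(e_o^-)=1-x$, and $y(e_o)$ is the value of the literal. Seed no sensors.

Each stage $\gamma$ has exactly $\kappa_\gamma$ seeds, all in $B$. So $Z$ is regular and the guard meets its quota. By (6), exactly one node joins in each round of each link or occurrence stage. The demand quotas hold because the assignment meets the demands.

($\Leftarrow$) Take a solution $Z$. For each occurrence $o$, let $\xi_o$ be the value of its variable under which its literal has value $y(e_o)$. By (6), the sensor of $e_o$ does not join in the $(1-y(e_o))$-round, so the switch due in that round must be unseeded. This says that
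$$\xi_o=1\Rightarrow y(e_o^+)=1,\qquad \xi_o=0\Rightarrow y(e_o^-)=1.$$
The quota in the 0-round of a link stage forbids $y(e_o^+)=y(e_{o'}^-)=1$. Hence $\xi_o\le\xi_{o'}$. Going around the cycle, all occurrences of a variable receive the same value. The demand quotas say that this assignment meets every demand. ∎

**Lemma 6.** *Fix a basic family with pattern $\le$. Given a 1-in-3 SAT formula, one can build in polynomial time a timetable with one group and with $H$ in this family, which has a solution if and only if the formula does.*

*Proof.* Again $A$ consists of sensors and $B$ of switches. Every node has a stage of its own. Each sensor's stage has quota 1 in one of its rounds, so no solution contains a sensor. We therefore consider only sets $Z\subseteq B$.

We will list the switches in two orders. The first is the order of their indices. By choosing the index of a sensor, we can make its non-neighbors in $B$ any prefix of this order. The stages of the switches are arranged in the reverse of the second order. By choosing where to insert the stage of a sensor, we can make the switches due after it any prefix of the second order.

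Let $Q$ be the intersection of these two prefixes. The sensor reads $-\alpha-|Z\cap Q|$, where $\alpha$ is the number of its non-neighbors in earlier stages. This number does not depend on $Z$. Let $0\le j\le|Q|$.

- Cutoff $-\alpha-j$, with the quota in the first round, imposes $|Z\cap Q|\le j$.
- Cutoff $1-\alpha-j$, with the quota in the second round, imposes $|Z\cap Q|\ge j$.

So two sensors can prescribe the exact number of seeds in the intersection of any two prefixes, and they impose no other condition on $Z\subseteq B$.

Let the variables be $x_1,\dots,x_p$, and let $o_1,\dots,o_{3m}$ be the occurrences of literals in the clauses. Create pairs of switches $x_i^1,x_i^0$ and $o_j^1,o_j^0$. The second order is
$$x_1^1,x_1^0,\dots,x_p^1,x_p^0,\ o_1^0,o_1^1,\dots,o_{3m}^0,o_{3m}^1.$$
The first order goes through the clauses in turn. For each clause, it lists the three switches $o_j^b$ such that giving the variable the value $b$ makes the literal at $o_j$ true, followed by the other three. It ends with $x_1^1,x_1^0,\dots,x_p^1,x_p^0$.

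We impose three kinds of conditions.

1. Each prefix of the second order of even length $2j$ contains $j$ seeds. Equivalently, each pair contains exactly one seed. Its superscript assigns a value to that variable or occurrence.
2. Suppose $o_j$ is an occurrence of $x_i$. Intersect the prefix of the first order ending at $x_i^1$ with the prefix of the second order ending at $o_j^0$. The result consists of $i+j-2$ whole pairs together with $x_i^1$ and $o_j^0$. We require $i+j-1$ seeds in it. Given condition 1, this says that $o_j$ and $x_i$ receive the same value.
3. For the $l$-th clause, the prefix of the first order of length $6(l-1)+3$ contains $3(l-1)+1$ seeds. Given conditions 1 and 2, this says that exactly one literal of the clause is true.

The solutions of the timetable thus correspond to the solutions of the formula. ∎

*Proof of Theorem 1.* Lemma 2 gives the polynomial case. Otherwise $\mathcal C$ contains a basic family $\mathcal F$, by Lemma 3. We check that there are hard timetables for which the graph $G$ of the Clock Lemma lies in $\mathcal C$.

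With one group, $G$ is $H$ together with universal nodes. So if $\mathcal C$ is closed under adding universal nodes, we apply Lemma 5(i) or Lemma 6 to $\mathcal F$.

If $\mathcal C$ has bounded independence number, then both $A$ and $B$ are cliques in $\mathcal F$. For patterns $\ne$ and $\le$, the family $\mathcal F$ is itself closed under adding a universal node: add to $A$ a node whose index is below all the others. For pattern $=$, we use Lemma 5(ii). Then $G$ consists of two cliques with a matching between them, so $G\in\mathcal F$.

In every case $n\le10MT$. We may assume $\epsilon<1$. Choose a polynomially bounded $M\ge3h$ with $M^\epsilon>20hT$. By the Clock Lemma it is NP-hard to distinguish $\mathrm{opt}\le h$ from $\mathrm{opt}\ge M-h$, and
$$\frac{M-h}{h}\ge\frac{M}{2h}>10TM^{1-\epsilon}\ge n^{1-\epsilon}.\qquad∎$$

**Example 2.** Theorem 1 gives $n^{1-\epsilon}$-hardness on threshold graphs and on cliques minus a matching. The matching can even be taken to be perfect. Give each unmatched node a new partner outside $S$, adjacent to all other nodes, with a threshold that is never met. This at most doubles $n$ and leaves $\mathrm{opt}$ unchanged.

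On a clique minus a matching, such a gap cannot come from Target Set. Take a minimum target set of the full clique, found greedily. Its size is a lower bound after the matching is deleted. Order the other nodes by activation time and seed the last one too. Each remaining node gains one earlier active node and loses at most one neighbor, so we obtain a target set within one seed of the optimum.

Next we determine how many edges may be missing.

**Theorem 2.** *If $\mu(n)=O(\log n)$, then MSS is polynomial on $n$-node cliques minus at most $\mu(n)$ edges. Under ETH, it is not polynomial there for any function $\mu$ with $\mu(n)/\log n\to\infty$, and it has no $2^{o(\mu)}n^{O(1)}$ algorithm on cliques minus $\mu$ edges. Both lower bounds hold when the missing edges form a matching.*

*Proof.* The upper bound is in Lemma 2. For the lower bounds, use Lemma 5(i) with two cliques and pattern $\ne$, and take budget $h$. For every $M$, the graph $G$ is a clique minus a matching of $18m$ edges.

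With $M=3h$ we have $n=O(m^2)$. A $2^{o(\mu)}n^{O(1)}$ algorithm would therefore solve 1-in-3 SAT in time $2^{o(m)}$.

Now suppose that $\mu(n)/\log n\to\infty$ and that there is an algorithm with running time $O(n^c)$, where $c\ge2$. Fix $0<\delta<\delta_0/c$ and take $M=\max\{3h,\lceil2^{\delta m}\rceil\}$. Then $\log_2n\ge\delta m$, so $18m\le\mu(n)$ for large $m$. We can then solve the formula in time $2^{c\delta m}m^{O(1)}$, contradicting ETH. ∎

The dependence on $d$ in Lemma 2 is also optimal, up to a constant factor in the exponent.

**Theorem 3.** *MSS is XNLP-complete when parameterized by the neighborhood diversity $d$. Under ETH, it has no algorithm with running time $f(d)n^{o(d)}$ for any computable $f$.*

*Proof.* Membership is in Lemma 2. For hardness we use Accepting NNCCM, which is XNLP-complete under parameterized logspace reductions [2]. Its input, given in unary, describes $p$ counters with values in $\{0,\dots,N\}$ and a sequence of checks. Each check names two counters and a value for each, and it fails if both counters have their named values. The counters start at 0 and may be increased arbitrarily before each check. The question is whether all checks can be passed, and the parameter is $p$.

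We use one group. For each counter $j$ there is a set $A_j$ of sensors and a set $B_j$ of switches. The non-edges of $H$ are exactly the pairs in $A_j\times B_j$, for $1\le j\le p$. The graph of the Clock Lemma then has at most $2p+1$ types.

Give each check three consecutive rounds, followed by a round in which $N$ switches of every $B_j$ are due. Let $\zeta_j(i)$ count the seeds of $B_j$ that are due after check $i$. During check $i$, a sensor in $A_j$ reads
$$-N(i-1)-\zeta_j(i).\tag{7}$$
Before the first check, insert a stage for each $j$ with one sensor of $A_j$, cutoff $-N$, and quota 1 in its first round. This forces $\zeta_j(1)\le N$. The possible sequences $\zeta_j(1),\zeta_j(2),\dots$ are now exactly the non-increasing sequences in $\{0,\dots,N\}$. We read $N-\zeta_j(i)$ as the value of counter $j$ at check $i$.

Check $i$ fails when two equations of the form $\zeta_j(i)=b$ both hold. For each of these equations, add two sensors to $A_j$.

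- One is due in the first round of the check, with cutoff $-N(i-1)-b$. If unseeded, it joins in the middle round exactly when $\zeta_j(i)>b$.
- The other is due in the middle round, with cutoff $1-N(i-1)-b$. If unseeded, it joins in the middle round exactly when $\zeta_j(i)<b$.

Give the middle round quota 1. Meeting this quota implies that the check is passed, and the converse holds when no sensor is seeded. So the timetable has a solution exactly when all checks can be passed. Apply the Clock Lemma with $M=3h$ and budget $h$. All the numbers involved are polynomially bounded and computable in logarithmic space, which proves XNLP-hardness.

For the ETH bound, take a graph on vertex set $\{0,\dots,N\}$ in which we seek a clique of size $p$. Use one check for each two distinct counters and each ordered pair of equal or non-adjacent vertices. Keep only the switches due after the last check, and drop the term $N(i-1)$ from (7) and from the cutoffs. The counters are now constant, and they pass all checks exactly when they name a clique of size $p$.

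The instance has size polynomial in $N$ and $p$, and $d\le2p+1$. Under ETH, cliques of size $p$ cannot be detected in time $f(p)N^{o(p)}$ [4], so the bound follows. ∎

## 5 Snapshot Problem on Cliques

We return to the question of [1]. A clique has one type, so Lemma 2 already gives polynomial time. The state graph can in fact be searched much faster.

**Theorem 4.** *On a clique, given the list of thresholds and the set $S$, one can compute in $O(n)$ time all sizes of seed sets that explain $S$.*

*Proof.* Profiles are now integers. The value $F(a)$ is the number of thresholds that are at most $a$, and $a$ is safe exactly when it is below every threshold outside $S$. Both can be tabulated in linear time.

Put $s=|S|$. Let $g(a)$ be the least $r$ for which the state $(a,r)$ reaches a state with first entry $s$. Increasing $r$ only adds outgoing arcs, so every $r\ge g(a)$ also works. Hence a set of size $a\le s$ explains $S$ if and only if $g(a)\le a$.

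We have $g(s)=0$, and $g(a)=\infty$ for unsafe $a<s$. For safe $a<s$,
$$g(a)=\min\{a': a<a'\le s,\ a'-g(a')\ge F(a)\}-F(a).$$
Evaluate this for decreasing $a$. Since $F(a)$ can only decrease, the set over which we minimize only grows. Keep each candidate $a'$ that is not yet eligible in a bucket indexed by $a'-g(a')$, discarding it if this index is negative. Empty each bucket when $F(a)$ falls to its index or below, and maintain the least eligible candidate. Every candidate and every bucket is handled a constant number of times. ∎

**Example 3.** The clique considered in [1] has thresholds $1,1,2,2,3,4,5,6,7,8$, and $S$ consists of its first seven nodes. The recursion gives
$$(g(0),\dots,g(7))=(1,1,1,0,1,0,\infty,0).$$
So the possible sizes are $1,2,3,4,5$ and $7$. The node of threshold 3 explains $S$ on its own, through active sets of sizes $1,3,5,7$.

Cliques are also tractable under the other simultaneous dynamics of [1], in which seeds may deactivate. There the rule is $X_{i+1}=\{v:|N(v)\cap X_i|\ge t_v\}$.

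**Property 1.** *Simultaneous Snapshot with deactivations is polynomial on cliques.*

*Proof.* Let $C_a$ be the set of nodes of threshold $a$. If $|X_i|=a$, then
$$X_{i+1}=\{v:t_v<a\}\cup(C_a\setminus X_i).$$
Permutations that preserve the thresholds and $S$ commute with the dynamics. Up to such permutations, $X_{i+1}$ is determined by $a$, $|X_i\cap C_a\cap S|$ and $|(X_i\cap C_a)\setminus S|$. There are $O(n^2)$ such triples, so a run that reaches $S$ does so within $O(n^2)$ steps.

Accept if $|S|\le k$. Otherwise, for each realizable triple with $a\le k$, simulate one seed set with that triple for $O(n^2)$ steps. ∎

## 6 Conclusions and Open Problems

Explaining a snapshot under monotone simultaneous dynamics is easy on a clique and inapproximable once a matching is removed. For the two kinds of hereditary classes in Theorem 1, bounded neighborhood diversity is the exact limit of tractability unless P = NP.

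Some assumption on the class is needed. Disjoint unions of edges have unbounded neighborhood diversity, yet they can be solved one component at a time after guessing $\tau$. It would be interesting to find a weaker assumption under which the dichotomy still holds. Our clocks also use many rounds and many distinct thresholds, so the boundary may move if either number is bounded. Finally, the Clock Lemma relies on simultaneous monotone updates, and we do not know the corresponding classification for the other three dynamics of [1].
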